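# The area law for spherical multitaper spectral estimates and its boundary correction

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Dahlen & Simons showed that the eigenvalue-weighted multitaper estimate of an isotropic Gaussian spectrum on the sphere has the same mean for every analysis region. We determine how its fluctuations depend on the region. (i) For every measurable region of area $A>0$, every spectrum, every bandwidth $L$ and every degree $l$, the $n$th cumulant is at most $(4\pi/A)^{n-1}$ times its whole-sphere value. (ii) If the region has finite perimeter $|\partial R|$ and the spectrum obeys a lower bound and a Lipschitz condition in the coupling band, the relative shortfall is an explicit multiple of the taper energy outside the region, up to an error $O(|\partial R|/[A\min(l,L)])$. For a fixed region, $l\gg L\gg1$ and a spectrum that is asymptotically flat in the band, the shortfall is asymptotic to $(n+1)|\partial R|\ln L/(\pi^2AL)$. This replaces the empirical variance law $(4\pi/A)^{0.88}$ at large bandwidths. (iii) If the spectral conditions extend to all degrees, the estimate made with spacelimited tapers has minimum variance up to a relative error of the same order as the error in (ii). As a by-product we obtain a minimax rate conjectured by Marceca, Romero & Speckbacher.

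## 1 INTRODUCTION

Planetary gravity, crustal magnetism and the cosmic microwave background are often analysed one region at a time, and each resulting spectrum needs an error bar. A standard tool is the multitaper method of Thomson (1982), which Wieczorek & Simons (2005, 2007) adapted to the sphere; its tapers are the Slepian functions of Simons et al. (2006). Cosmologists commonly forecast errors by multiplying the whole-sphere number of degrees of freedom by the observed fraction $A/4\pi$ of the sky (e.g., Knox 1995; Hivon et al. 2002). That rule is used as an approximation.

Dahlen & Simons (2008) found that the coupling matrix of the eigenvalue-weighted estimate is independent of the region $R$. They reduced its covariance to a sum of Wigner symbols that is exact for white spectra, and showed that the variance is minimal when $R$ is the whole sphere. They described the dependence on area by a fit to computations with $L\le20$,

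$$(\sigma_\infty^2)^{\rm MT}\approx(4\pi/A)^{0.88}/(2L+1),\tag{1}$$

where the left side is the large-$l$ variance relative to that of an unsmoothed whole-sphere estimate.

Rigorous multitaper error bounds have since been found for time series and lattices (Abreu & Romero 2017; Andén & Romero 2020; Karnik et al. 2022). The closest work on the sphere is that of Marceca et al. (2026). For regions with piecewise analytic boundary and $l\ge2L$, they bound the mean squared error of the average over $J$ spacelimited tapers. Their variance term is of order $AL^3/(J^2l)$, with an unspecified constant. They deduce minimax rates, apart from a factor $\ln^{10}l$ for rough spectra that they conjecture to be removable.

Here we treat all cumulants $\kappa_n$, and obtain the exact leading constant and the next term. The sky-fraction rule proves to be an upper bound for the eigenvalue-weighted estimate, whatever the region and spectrum (Theorem 1). For finite perimeter and moderately colored spectra, Theorem 2 gives the discrepancy with a non-asymptotic remainder. For a fixed region with $0<|\partial R|<\infty$, a moderately colored spectrum that is asymptotically flat in the band, and $L\to\infty$, $l/L\to\infty$, it yields

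$$\kappa_n(\hat S_l^{\rm MT})=\Big(\frac{4\pi}{A}\Big)^{n-1}\kappa_n(\hat S_l^{\Omega})\Big[1-\frac{n+1+o(1)}{\pi^2}\,\frac{|\partial R|\ln L}{AL}\Big],\tag{2}$$

where $\hat S_l^\Omega$ is the whole-sphere multitaper estimate. In the same limit, Theorem 3 gives the leading variance and asymptotic normality on any measurable region; for power-law spectra it covers the estimator of Marceca et al. Theorem 4 extends the minimum-variance property to regions of finite perimeter, for moderately colored spectra bounded above and below. Theorem 5, which is elementary, settles the conjecture.

The convexity argument of Section 5 is of the type introduced by Berezin (1972). Hilbert–Schmidt control of Taylor remainders in trace formulas is in the spirit of Laptev & Safarov (1996). Two-term trace formulas are known for time and band limiting (Landau & Widom 1980) and for localization operators with smooth windows (Oldfield 2015). The asymptotics of the spatial leakage, eq. (30) below, are due to Levi et al. (2023). The main new steps are the estimates of Sections 6.3 and 6.5, which keep the logarithm out of the remainder.

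## 2 PRELIMINARIES

Let $R$ be a measurable subset of the unit sphere $\Omega$ with area $A>0$, and put $\rho=A/4\pi$. Constants implied by $\lesssim$ and $\asymp$ depend at most on the cumulant order $n$ and on the number $\Lambda$ of Section 6.1.

### 2.1 Operators and filters

Operators act on real $L^2(\Omega)$, with inner product $(\cdot,\cdot)$. We write $\|X\|$, $\|X\|_1$ and $\|X\|_\infty$ for the Hilbert–Schmidt, trace and operator norms. Multiplication by the indicator $1_R$ is denoted by $b$, and $\Pi_p$ projects onto the real orthonormal harmonics $Y_{pm}$ of degree $p$. We set $D=\sum_{p\le L}\Pi_p$, $D'=I-D$ and $b'=I-b$.

A *filter* is an operator $V=\sum_pv_p\Pi_p$. If it has finite rank, its kernel is a function of angular distance $\theta$, and

$$V(\theta)=\sum_p\frac{2p+1}{4\pi}v_pP_p(\cos\theta),\qquad v_p=2\pi\int_0^\pi V(\theta)P_p(\cos\theta)\sin\theta\,d\theta,\qquad \operatorname{tr}(bV)=\rho\operatorname{tr}V.\tag{3}$$

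### 2.2 Legendre polynomials and Wigner symbols

Let $\tau_{lpq}=\frac12\int_{-1}^1P_lP_pP_q\,dt$ be the squared 3-$j$ symbol with zero bottom row. It vanishes unless the triangle condition holds and $l+p+q=2s$ is even. Its non-zero values and its sum are given by (Edmonds 1996)

$$\tau_{lpq}=\frac{\omega_{s-l}\,\omega_{s-p}\,\omega_{s-q}}{(2s+1)\,\omega_s},\qquad \omega_k=4^{-k}\binom{2k}{k}\sim(\pi k)^{-1/2},\qquad\sum_p(2p+1)\tau_{lpq}=1.\tag{4}$$

We need two inequalities:

$$P_p(\cos\theta)^2\le\frac{2}{\pi p\sin\theta}\quad(p\ge1),\qquad |P_p(\cos\theta)-P_q(\cos\theta)|\le|p-q|\,\theta.\tag{5}$$

The first is Bernstein's (Szegő 1975, Theorem 7.3.3). The second follows from Laplace's integral $P_p=\pi^{-1}\int_0^\pi z^p\,d\phi$, since $z=\cos\theta+i\sin\theta\cos\phi$ has $|z|\le1$ and $|1-z|\le\theta$. By the Christoffel–Darboux formula,

$$D(\theta)=\frac{L+1}{4\pi}\,\frac{P_L(\cos\theta)-P_{L+1}(\cos\theta)}{1-\cos\theta}=\frac{L+1}{4\pi}P_L^{(1,0)}(\cos\theta).\tag{6}$$

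### 2.3 Perimeter and boxcar power

Let $\mathcal B_e$ be the squared $L^2$ norm of $\Pi_e1_R$. Choose a uniformly random pair of points at distance $\theta$, and let $\chi(\theta)$ be the probability that exactly one lies in $R$. Then $\chi(\theta)=(2\pi)^{-1}\sum_e\mathcal B_e[1-P_e(\cos\theta)]$. This function is continuous and subadditive, and vanishes at zero, so we may define the perimeter by

$$|\partial R|=2\pi^2\sup_{\theta>0}\chi(\theta)/\theta=2\pi^2\lim_{\theta\to0}\chi(\theta)/\theta.\tag{7}$$

For a piecewise smooth boundary this is its length, by Crofton's formula. A hemisphere has $\chi(\theta)=\theta/\pi$.

Computing first in the spatial and then in the spectral basis, we find for any finite-rank filter that

$$\|[b,V]\|^2=8\pi^2\int_0^\pi V(\theta)^2\chi(\theta)\sin\theta\,d\theta=\sum_{pq}(v_p-v_q)^2\|\Pi_pb\Pi_q\|^2.\tag{8}$$

The usual mode-coupling identity (Hivon et al. 2002; Dahlen & Simons 2008) reads $\|\Pi_pb\Pi_q\|^2=(4\pi)^{-1}(2p+1)(2q+1)\sum_e\mathcal B_e\tau_{pqe}$. For integers $j\ge1$ it gives

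$$\sum_{p:\,|p-q|\ge j}\|\Pi_pb\Pi_q\|^2\le\frac{2q+1}{4\pi}\sum_{e\ge j}\mathcal B_e\le\frac{(2q+1)|\partial R|}{j}.\tag{9}$$

For the last step take $\theta=\pi/(2j)$. By (5), $P_e(\cos\theta)\le0.8$ for $e\ge j$, and hence $0.2\sum_{e\ge j}\mathcal B_e\le2\pi\chi(\theta)\le|\partial R|/(2j)$.

### 2.4 Slepian tapers

The tapers $g_\alpha$, $1\le\alpha\le(L+1)^2$, are the orthonormal bandlimited eigenfunctions of $T=DbD=\sum_\alpha\lambda_\alpha\,g_\alpha\otimes g_\alpha$, ordered by decreasing $\lambda_\alpha$. The Shannon number is $K=\operatorname{tr}T=\rho(L+1)^2$. Because $T-T^2=DbD'bD$, eq. (9) implies

$$\eta_q:=\operatorname{tr}[\Pi_q(T-T^2)]=\|D'b\Pi_q\|^2\le\frac{(2q+1)|\partial R|}{L+1-q},\qquad 0\le q\le L.\tag{10}$$

For any fixed measurable region, the first inequality in (9) shows that $\sum_\alpha\lambda_\alpha(1-\lambda_\alpha)=\sum_q\eta_q=o(L^2)$.

### 2.5 Gaussian quadratic forms

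The data $d$ are the sum of independent, zero-mean, isotropic Gaussian signal and noise. Their spectra are $S_p$ and $N_p$, the latter known. Let $N$ and $C$ be the filters with coefficients $N_p$ and $C_p=S_p+N_p$, and put $a=C^{1/2}$, so that $d=a\xi$ with $\xi$ unit white noise. We take $C$ bounded. This is no restriction for bandlimited tapers, which involve only finitely many degrees.

Let $Z\ge0$ have finite trace. Then $(d,Zd)$ has the law of $\sum_ix_i\zeta_i^2$, where the $\zeta_i$ are independent standard normal variables and the $x_i$ are the non-zero eigenvalues of $X=aZa$, or equivalently of $Z^{1/2}CZ^{1/2}$. Its $n$th cumulant is $2^{n-1}(n-1)!\operatorname{tr}X^n$, and two such forms have covariance $2\operatorname{tr}(X\tilde X)$. Angle brackets denote expectation.

## 3 STATEMENT OF THE PROBLEM

Fix the target degree $l$. Regarding each $Y_{lm}$ as a multiplication operator, define

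$$\Phi(X)=\frac{4\pi}{2l+1}\sum_mY_{lm}XY_{lm}.\tag{11}$$

The map $\Phi$ multiplies a kernel by $P_l(\cos\theta)$. It preserves positivity and trace, and satisfies $\operatorname{tr}[\Phi(X)\tilde X]=\operatorname{tr}[X\Phi(\tilde X)]$. It commutes with rotations and with left or right multiplication by $b$. It takes a filter $V$ to the filter whose $q$th coefficient is $\sum_p(2p+1)\tau_{lpq}v_p$.

Given weights $c_\alpha\ge0$, not all zero, put $H=\sum_\alpha c_\alpha\,g_\alpha\otimes g_\alpha$. A multitaper estimate has the form

$$\hat S_l=\frac{(d,Zd)-\operatorname{tr}(NZ)}{K_0},\qquad K_0=\operatorname{tr}Z.\tag{12}$$

There are two versions.

1. The *bandlimited* estimate has $Z=\Phi(H)$ and $K_0=\sum c_\alpha$. Its tapers extend outside $R$.
2. The *spacelimited* estimate has $Z=b\Phi(H)b$ and $K_0=\sum c_\alpha\lambda_\alpha$. It uses data in $R$ only.

The eigenvalue-weighted estimate $\hat S_l^{\rm MT}$ of Dahlen & Simons is the bandlimited one with $c_\alpha=\lambda_\alpha$, so that $H=T$ and $K_0=K$. We wish to know how the distribution of (12) depends on $R$.

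## 4 WHOLE-SPHERE DATA

When $R=\Omega$ we have $T=D$, and we denote $\hat S_l^{\rm MT}$ by $\hat S_l^\Omega$. The operator $Z$ is then the filter $W=\Phi(D)$, whose coefficients determine the coupling matrix:

$$w_p=\sum_{q\le L}(2q+1)\tau_{lpq},\qquad M_{lp}=\frac{(2p+1)w_p}{(L+1)^2}.\tag{13}$$

Both vanish outside the *band* $|p-l|\le L$. The last of eqs (3) recovers the identity $\langle\hat S_l^{\rm MT}\rangle=\sum_pM_{lp}S_p$ of Dahlen & Simons, for every $R$. We write $Y=aWa$. By Section 2.5, for $n\ge2$,

$$\kappa_n(\hat S_l^\Omega)=2^{n-1}(n-1)!\sum_p\frac{(M_{lp}C_p)^n}{(2p+1)^{n-1}},\qquad \operatorname{cov}(\hat S_l^\Omega,\hat S_{l'}^\Omega)=2\sum_p\frac{M_{lp}M_{l'p}C_p^2}{2p+1}.\tag{14}$$

For $l,L\ge1$ put $\mu=\min(1,L/l)$. The size of the window is given by

$$w_p\lesssim\mu,\qquad\operatorname{tr}W^n\asymp L^2\mu^{n-1}.\tag{15}$$

Indeed, $w_p\le1$ always. If $l\ge2L$ and $p=l+j$, eq. (4) gives $(2q+1)\tau_{lpq}\lesssim l^{-1}L^{1/2}(q-|j|+1)^{-1/2}$ for $|j|\le q\le L$, and summation gives $w_p\lesssim L/l$. The upper bound on $\operatorname{tr}W^n$ follows from $\operatorname{tr}W=(L+1)^2$. The lower bound follows from Hölder's inequality, since $W$ has rank $\lesssim L^2/\mu$.

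Explicit constants will be evaluated in the limit

$$L\to\infty,\qquad l/L\to\infty,\qquad\max_{|p-l|\le L}|C_p/C_l-1|\to0.\tag{16}$$

Fix $t_0>0$. Where $q-|j|\ge t_0L$ and $q-j$ is even, eq. (4) gives $\tau_{l,l+j,q}\sim[\pi l(q^2-j^2)^{1/2}]^{-1}$ uniformly. The terms with $q-|j|<t_0L$ contribute $O(t_0^{1/2}L/l)$ to $w_{l+j}$, and the others form a Riemann sum. Letting $t_0\to0$, we obtain, uniformly in $|j|\le L$,

$$w_{l+j}=\frac{L}{\pi l}\Big[\sqrt{1-j^2/L^2}+o(1)\Big].\tag{17}$$

In the variable $t=(p-l)/L$, the probability weights $M_{lp}$ therefore converge weakly to the semicircle density $(2/\pi)(1-t^2)^{1/2}$. The probability weights $(2p+1)\tau_{lpL}$ converge to the arcsine density $\pi^{-1}(1-t^2)^{-1/2}$.

## 5 CUT-SPHERE DATA: THE AREA LAW

Let $\Psi^{\rm MT}$ and $\Psi^\Omega$ be the logarithmic moment generating functions of the centred estimates.

**Theorem 1.** *For every measurable region of positive area, every spectrum, all $l,l',L\ge0$, all $n\ge2$ and all real $t$,*

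$$\begin{gathered}0\le\operatorname{cov}(\hat S_l^{\rm MT},\hat S_{l'}^{\rm MT})\le\rho^{-1}\operatorname{cov}(\hat S_l^\Omega,\hat S_{l'}^\Omega),\\ \kappa_n(\hat S_l^{\rm MT})\le\rho^{1-n}\kappa_n(\hat S_l^\Omega),\qquad\Psi^{\rm MT}(t)\le\rho\,\Psi^\Omega(t/\rho).\end{gathered}\tag{18}$$

In particular, each whole-sphere Chernoff tail bound, raised to the power $A/4\pi$, is a valid bound on $R$.

We prove slightly more, for use in Section 8.2. Let $\psi_{\mathbf r}$ be a fixed real axisymmetric $L^2$ function, rotated to be centred at $\mathbf r$. Put

$$X=\int_Ra\,\Phi(\psi_{\mathbf r}\otimes\psi_{\mathbf r})\,a\,d\Omega,$$

and let $Y$ be the same integral over $\Omega$. If $\psi_{\mathbf r}$ is the kernel of $D$, then $X=a\Phi(T)a$ and $Y=aWa$, as before. We claim that

$$\operatorname{tr}f(X)\le\rho\operatorname{tr}f(Y)\quad\text{for every convex }f\ge0\text{ on }[0,\|Y\|_\infty]\text{ with }f(0)=0.\tag{19}$$

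By rotational symmetry, $Y$ is a filter, and the trace of the integrand against $\Pi_p$ is independent of $\mathbf r$. Hence $\operatorname{tr}(\Pi_pX)=\rho(2p+1)y_p$. Since $0\le X\le Y$, we can write $X=Y^{1/2}QY^{1/2}$ with $0\le Q\le I$. It follows that $\operatorname{tr}(\Pi_pQ)=\rho(2p+1)$ whenever $y_p>0$.

The non-zero eigenvalues $x_i$ of $X$ are those of $Q^{1/2}YQ^{1/2}$. If $\phi_i$ are orthonormal eigenvectors of the latter, then $x_i=\sum_py_p\|\Pi_pQ^{1/2}\phi_i\|^2$. The coefficients of the $y_p$ sum to at most one, so Jensen's inequality and $f(0)=0$ give

$$f(x_i)\le\sum_pf(y_p)\|\Pi_pQ^{1/2}\phi_i\|^2.$$

Summing over $i$ proves (19).

The choices $f(x)=x^n$ and $f(x)=-\frac12\ln(1-2tx/K)-tx/K$ give the second line of (18); nothing needs proof if $\Psi^\Omega(t/\rho)$ is infinite. For the first line, let tildes refer to degree $l'$, and note that $0\le\operatorname{tr}(X\tilde X)\le\operatorname{tr}(X\tilde Y)=\rho\operatorname{tr}(Y\tilde Y)$. ∎

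## 6 MODERATELY COLORED SPECTRA: THE BOUNDARY TERM

### 6.1 Hypotheses and result

Fix $\Lambda\ge1$. We require the weights to satisfy

$$|c_\alpha-\lambda_\alpha|\le\Lambda\lambda_\alpha(1-\lambda_\alpha).\tag{20}$$

Eigenvalue weighting qualifies. So does equal weighting of all tapers whose concentration exceeds a fixed threshold in $(0,1)$, either with $c_\alpha=1$ or, for unit-norm spacelimited tapers, with $c_\alpha=1/\lambda_\alpha$.

We call the spectrum *moderately colored* if, for every $q$ in the band,

$$C_q\ge C_l/\Lambda>0,\qquad|C_p-C_q|\le\Lambda C_l\,m_{pq},\qquad\text{where }m_{pq}=\min(1,|p-q|/L).\tag{21}$$

For bandlimited estimates $p$ ranges over the band only, so every power law qualifies when $l\ge2L$. For spacelimited estimates $p$ ranges over all degrees.

**Theorem 2.** *Let $R$ have positive area and finite perimeter, let $l,L\ge1$, and assume (20) and (21). For either version of (12) and every $n\ge2$,*

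$$\kappa_n(\hat S_l)=\Big(\frac{4\pi}A\Big)^{n-1}\kappa_n(\hat S_l^\Omega)\Big(\frac K{K_0}\Big)^n\Big[1-\frac{\gamma_n}K\sum_\alpha\lambda_\alpha(1-c_\alpha)+O(\delta)\Big],\tag{22}$$

*where*

$$\delta=\frac{|\partial R|}{A\min(l,L)},\qquad\gamma_n=n\,\frac{\sum_p(2p+1)\tau_{lpL}\,C_p^nw_p^{n-1}}{\sum_pM_{lp}\,C_p^nw_p^{n-1}}.\tag{23}$$

*The constant in the remainder depends only on $n$ and $\Lambda$.*

The coefficient $\gamma_n$ does not depend on the region. For $\hat S_l^{\rm MT}$ it multiplies $K^{-1}\sum\lambda_\alpha(1-\lambda_\alpha)$, which is the fraction of the weighted taper energy lying outside $R$.

The proof occupies the rest of this section. We normalize $C_l=1$. In the bandlimited case $Z\le(1+\Lambda)W$ involves only degrees in the band, so we may replace $C_p$ outside the band by its value at the nearer end. In both cases, then, $\|a\|_\infty\lesssim1$, and $|a_p-a_q|\lesssim m_{pq}$ for all $p$ and all $q$ in the band. Put

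$$\epsilon^2=|\partial R|L^2/l,\qquad E=ab-ba.$$

We write $X\simeq\tilde X$ to mean $\|X-\tilde X\|\lesssim\epsilon$. The trace of a product of two operators that are both $\simeq0$ is $O(\epsilon^2)$.

### 6.2 Commutators

Call a filter $V$ *tame* if, for all $p$ and $q$,

$$|v_p|\lesssim w_p,\qquad|v_p-v_q|\lesssim|w_p-w_q|+w_qm_{pq}.$$

The filter $W$ is tame. Tameness is preserved on multiplying by $a$, and on applying a 1-Lipschitz function that vanishes at zero. Every tame filter satisfies

$$EV\simeq0,\qquad[b,V]\simeq0,\qquad\int_0^\pi V(\theta)^2(1+L\theta)\sin\theta\,d\theta\lesssim L^3/l.\tag{24}$$

To verify this, write $m_{pq}^2=L^{-2}\sum_{j=1}^{\min(L,|p-q|)}(2j-1)$. Eqs (9) and (15) then give

$$\sum_{pq}w_q^2m_{pq}^2\|\Pi_pb\Pi_q\|^2\le\frac{2|\partial R|}L\operatorname{tr}W^2\lesssim\epsilon^2.$$

This proves the first assertion, because $\|EV\|^2=\sum_{pq}(a_p-a_q)^2v_q^2\|\Pi_pb\Pi_q\|^2$. By the spectral form of (8), it also reduces the second assertion to the case $V=W$.

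The kernel of $W$ is $D(\theta)P_l(\cos\theta)$. By (5), (7) and the spatial form of (8),

$$\|[b,W]\|^2\lesssim\frac{|\partial R|}l\int_0^\pi D(\theta)^2\,\theta\,d\theta.$$

On $[0,\pi/2]$ use $\theta\le\frac\pi2\sin\theta$ and $8\pi^2\int D^2\sin\theta\,d\theta=(L+1)^2$. On $[\pi/2,\pi]$ use $|D|\le(L+1)/2\pi$, from (6). The integral is thus $\lesssim L^2$, as required.

Finally, $\int V^2\sin\theta\,d\theta\lesssim\operatorname{tr}W^2\lesssim L^3/l$. Tameness does not refer to the region, so we may apply the second assertion to a hemisphere. This gives $\int V^2\theta\sin\theta\,d\theta\lesssim L^2/l$ and completes the proof of (24).

### 6.3 Removing a logarithm

We next show that $\Phi(H)\simeq bW$. The difference is $\Phi(\Delta)$, where

$$\Delta=H-bD=(H-T)-D'bD.$$

Summing (10) over $q$ would cost a factor $\ln L$. We avoid it by using the fact that $\Phi$ damps an operator more strongly when its spectral range is narrow.

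Let $\Pi$ be a sum of distinct projectors $\Pi_q$, of total rank $\nu$. For any Hilbert–Schmidt operator with $B=B\Pi$,

$$\|\Phi(B)\|^2\le3\,\nu^{1/2}\,l^{-1}\|B\|^2.\tag{25}$$

To see this, fix $\mathbf r$. The function $F=B(\mathbf r,\cdot)$ lies in the range of $\Pi$, so the addition theorem gives $\sup F^2\le\nu\|F\|^2/4\pi$. Measuring $\theta$ from $\mathbf r$, we have $\int F^2P_l^2\,d\Omega\le l^{-1}\int F^2(\sin\theta)^{-1}d\Omega$ by (5). The set where $\sin\theta\ge\nu^{-1/2}$ contributes at most $\nu^{1/2}\|F\|^2$ to the last integral. The remaining values of $\theta$ have total length at most $\pi\nu^{-1/2}$, and contribute at most $\frac\pi2\nu^{1/2}\|F\|^2$. Integration over $\mathbf r$ gives (25).

By (20), $(H-T)^2\le\Lambda^2(T-T^2)$, and therefore $\|\Delta\Pi_q\|^2\le(1+\Lambda^2)\eta_q$. Let $\Pi^{(k)}$ collect the degrees $q\ge0$ with $2^k\le L+1-q<2^{k+1}$. Its rank is $\lesssim2^kL$, and (10) gives $\|\Delta\Pi^{(k)}\|^2\lesssim L|\partial R|$. Since $\Delta=\sum_{k\ge0}\Delta\Pi^{(k)}$, eq. (25) yields a geometric sum:

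$$\|\Phi(\Delta)\|\lesssim\sum_{1\le2^k\le L+1}(2^kL)^{1/4}\,(L|\partial R|/l)^{1/2}\lesssim\epsilon.$$

Combining this with (24), we find for both choices of $Z$, and for $X=aZa$, that

$$Z\simeq bW,\qquad Zb'\simeq0,\qquad ZE\simeq0,\qquad X\simeq Xb\simeq bY.\tag{26}$$

The last relation uses $abWa=bY+EWa$ and $bYb'\simeq0$.

### 6.4 Expansion of the trace

By (15), the spectra of $X$ and $Y$ lie in an interval $[0,x_*]$ with $x_*\asymp\mu$. Let $f$ be twice continuously differentiable there, with $f(0)=f'(0)=0$ and $|f''|\le1$. Put

$$G=f'(Y),\qquad V=aGa,\qquad U=\Phi(V).$$

The filters $Y$, $G$, $Ga$ and $V$ are tame.

Take complete orthonormal eigensystems $(x_i,\phi_i)$ of $X$ and $(y_j,\psi_j)$ of $Y$. Multiply the Taylor inequality

$$|f(x_i)-f(y_j)-f'(y_j)(x_i-y_j)|\le\tfrac12(x_i-y_j)^2$$

by $(\phi_i,b\psi_j)^2$, and sum over $i$ and $j$. The sums converge absolutely because $X$ and $Y$ have finite rank. Using (3), we obtain

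$$\big|\operatorname{tr}[bf(X)]-\rho\operatorname{tr}f(Y)-\operatorname{tr}(bGbX)+\rho\operatorname{tr}(GY)\big|\le\tfrac12\|Xb-bY\|^2.$$

In addition, $|\operatorname{tr}[b'f(X)]|\le\frac12\|Xb'\|^2$. Hence (26) implies

$$\operatorname{tr}f(X)=\rho\operatorname{tr}f(Y)+\operatorname{tr}(bGbX)-\rho\operatorname{tr}(GY)+O(\epsilon^2).\tag{27}$$

Now $abGba=(ba+E)G(ab-E)$, and $E$ is antisymmetric, so

$$\operatorname{tr}(bGbX)=\operatorname{tr}(VbZb)+2\operatorname{tr}(ZEGab)-\operatorname{tr}(ZE\cdot GE).$$

The last term is $O(\epsilon^2)$ by (24) and (26). For the middle one, the identity $E=Eb'+b'E$ gives

$$\operatorname{tr}(ZEGab)=\operatorname{tr}(ZE\cdot b'Gab)+\operatorname{tr}(Zb'\cdot EGab)=O(\epsilon^2),$$

where we have used $b'Gab=b'[Ga,b]\simeq0$. In the first term, $bZb=b\Phi(H)b$ for both versions of the estimate. Thus

$$\operatorname{tr}(VbZb)=\operatorname{tr}[V\Phi(bH)]-\operatorname{tr}[b'Vb\cdot\Phi(H)b']=\operatorname{tr}(UTH)+O(\epsilon^2),$$

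because $H=DHD$ and $U$ commutes with $D$. Also $\rho\operatorname{tr}(GY)=\rho\operatorname{tr}(VW)=\rho\operatorname{tr}(UD)=\operatorname{tr}(UT)$. Eq. (27) becomes

$$\operatorname{tr}f(X)=\rho\operatorname{tr}f(Y)-\sum_{q\le L}u_q\operatorname{tr}[\Pi_q(T-TH)]+O(\epsilon^2).\tag{28}$$

### 6.5 Reduction to the highest taper degree

It remains to replace $u_q$ by $u_L$ in (28). By (20), $|\lambda_\alpha(1-c_\alpha)|\le(1+\Lambda)\lambda_\alpha(1-\lambda_\alpha)$, so $|\operatorname{tr}[\Pi_q(T-TH)]|\le(1+\Lambda)\eta_q$.

The coefficients of $U$ are $u_q=2\pi\int VP_lP_q\sin\theta\,d\theta$. The Cauchy–Schwarz inequality, with (5) and (24), gives

$$|u_q-u_L|^2\lesssim\frac{L^3}{l^2}\int_0^\pi\frac{(P_q-P_L)^2}{1+L\theta}\,d\theta.$$

Interpolating between the two inequalities (5), we have, for $0\le q\le L$,

$$(P_q-P_L)^2\lesssim[(L-q)\theta]^{1/2}\,[(2q+1)\sin\theta]^{-3/4}.$$

Moreover $\int_0^\pi\theta^{1/2}(\sin\theta)^{-3/4}(1+L\theta)^{-1}d\theta\lesssim L^{-3/4}$. Therefore

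$$|u_q-u_L|\lesssim l^{-1}L^{9/8}(L-q)^{1/4}(2q+1)^{-3/8},$$

and (10) gives

$$\sum_{q\le L}|u_q-u_L|\,\eta_q\lesssim\frac{|\partial R|}{l}\,L^{9/8}L^{5/8}\sum_{j=1}^Lj^{-3/4}\lesssim\epsilon^2.$$

We arrive at the trace formula

$$\operatorname{tr}f(X)=\rho\operatorname{tr}f(Y)-\Big[\sum_p(2p+1)\tau_{lpL}C_pf'(C_pw_p)\Big]\sum_\alpha\lambda_\alpha(1-c_\alpha)+O(\epsilon^2).\tag{29}$$

By scaling, (29) holds for $f(x)=x^n$ with remainder $O(\mu^{n-2}\epsilon^2)$. The leading term is then $K\sum_pM_{lp}C_p^nw_p^{n-1}\asymp AL^2\mu^{n-1}$. The relative remainder is $\lesssim|\partial R|/(Al\mu)=\delta$. Converting traces to cumulants as in Section 2.5 proves Theorem 2. ∎

## 7 LARGE BANDWIDTHS

In this section the region is fixed and we pass to the limit (16).

### 7.1 The logarithmic correction

Suppose that $0<|\partial R|<\infty$. The spatial leakage obeys

$$\frac1K\sum_\alpha\lambda_\alpha(1-\lambda_\alpha)\sim\frac2{\pi^2}\,\frac{|\partial R|\ln L}{AL}.\tag{30}$$

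This is a case of Theorem 2.3 of Levi et al. (2023); we derive it to fix the normalization. By (8), the sum equals $\frac12\|[b,D]\|^2=4\pi^2\int D^2\chi\sin\theta\,d\theta$. For $1/L\le\theta\le\pi/2$, eq. (6) and the asymptotics of Jacobi polynomials (Szegő 1975, Theorem 8.21.13) give

$$D(\theta)^2\sin\theta=\frac{L}{8\pi^3\sin^2(\theta/2)}\Big[\cos^2\Big((L+1)\theta-\frac{3\pi}4\Big)+O\Big(\frac1{L\theta}\Big)\Big].$$

For fixed $\theta_0>0$, the ranges $\theta<1/L$ and $\theta>\theta_0$ contribute $O(L)$, by this formula and (5)–(7). Between them, $\chi(\theta)/\theta$ is arbitrarily close to $|\partial R|/2\pi^2$ when $\theta_0$ is small. The sum is therefore asymptotic to $|\partial R|L\ln L/2\pi^3$, which is (30).

The arcsine and semicircle limits of Section 4 show that

$$\gamma_n\to\frac n2\,\frac{\int_{-1}^1(1-t^2)^{n/2-1}\,dt}{\int_{-1}^1(1-t^2)^{n/2}\,dt}=\frac{n+1}2.$$

Inserting both limits in (22) gives the following.

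**Corollary.** *Let $R$ be fixed, with $0<|\partial R|<\infty$, and let (21) hold with fixed $\Lambda$. In the limit (16), for $c_\alpha=\lambda_\alpha$ and each $n\ge2$,*

$$\frac{\kappa_n(\hat S_l)}{(4\pi/A)^{n-1}\kappa_n(\hat S_l^\Omega)}-1\sim\frac{|\partial R|\ln L}{\pi^2AL}\times\begin{cases}-(n+1)&\text{for bandlimited tapers,}\\ +(n-1)&\text{for spacelimited tapers.}\end{cases}\tag{31}$$

The change of sign comes from the factor $(K/K_0)^n$, since $K_0=\sum\lambda_\alpha^2$ in the spacelimited case.

### 7.2 Arbitrary regions and truncated averages

The leading term needs no regularity of the boundary and no Lipschitz condition.

**Theorem 3.** *Let $R$ be any fixed measurable region of positive area, and take the limit (16). Let $\hat S_l$ be one of the following:*

1. *the estimate $\hat S_l^{\rm MT}$;*
2. *the equally weighted average over $g_1,\dots,g_J$, with $J/K\to1$;*
3. *the equally weighted average over the spacelimited tapers $h_\alpha=\lambda_\alpha^{-1/2}bg_\alpha$, $\alpha\le J$, with $J/K\to1$ and $l(1-\lambda_J)\sup_pC_p/C_l\to0$.*

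*Then $\hat S_l$, centred at its mean and divided by its standard deviation, tends in law to a standard normal variable, and*

$$\operatorname{var}\hat S_l\sim\frac{32}{3\pi^2}\cdot\frac{4\pi/A}{2L+1}\cdot\frac{2C_l^2}{2l+1}.\tag{32}$$

To prove this, normalize $C_l=1$ and write $Z=\Phi(\tilde H)$, where $\tilde H$ is $T$, $\sum_{\alpha\le J}g_\alpha\otimes g_\alpha$ or $\sum_{\alpha\le J}h_\alpha\otimes h_\alpha$. In each case $K_0\sim K$. Also $\|Z\|_\infty=O(\mu)$, because $Z\le W$ or $Z\le\lambda_J^{-1}bWb$. For two such operators, positivity and trace preservation of $\Phi$ give

$$|\operatorname{tr}Z_1^2-\operatorname{tr}Z_2^2|\le\|Z_1+Z_2\|_\infty\|Z_1-Z_2\|_1=O\big(\mu\|\tilde H_1-\tilde H_2\|_1\big).\tag{33}$$

We claim that $\operatorname{tr}Z^2\sim\rho\operatorname{tr}W^2$, a quantity of order $\mu L^2$. In case 1 this follows from Theorem 2 and Section 2.4 if $R$ is a finite union of caps. Any measurable region differs from such a union by a set of arbitrarily small area $A'$. The change in $T$ has trace norm at most $A'(L+1)^2/4\pi$, so (33) extends the claim to all regions.

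In case 2 we use a familiar comparison (cf. Abreu & Romero 2017). Put $s_1=\sum_{\alpha\le J}(1-\lambda_\alpha)$ and $s_2=\sum_{\alpha>J}\lambda_\alpha$. Then $s_1-s_2=J-K$, and

$$\min(s_1,s_2)\le\lambda_Js_1+(1-\lambda_J)s_2\le\sum_\alpha\lambda_\alpha(1-\lambda_\alpha).$$

Hence $\|\tilde H-T\|_1=s_1+s_2=o(L^2)$, and (33) applies. Case 3 follows from case 2, because $\|h_\alpha\otimes h_\alpha-g_\alpha\otimes g_\alpha\|_1=2(1-\lambda_\alpha)^{1/2}$ and $\lambda_J\to1$.

Next split $C-I$ into its parts inside and outside the band. The inner part contributes an operator of norm $o(\|Z\|)$ to $Z^{1/2}(C-I)Z^{1/2}$. The outer part contributes nothing in cases 1 and 2. In case 3, $Y_{lm}Dh_\alpha$ lies in the band and $\|D'h_\alpha\|^2=1-\lambda_\alpha$. The outer contribution thus has trace norm at most

$$J(1-\lambda_J)\sup_pC_p=o(L^2/l)=o(\|Z\|).$$

Consequently $\operatorname{var}\hat S_l\sim2\rho\operatorname{tr}W^2/K^2$. By (17), $\sum_pM_{lp}^2\sim16/(3\pi^2L)$, which gives (32). The largest eigenvalue of $Z^{1/2}CZ^{1/2}$ is $O(\mu)+o(\|Z\|)=o(\|Z\|)$. All standardized cumulants of order three and higher therefore tend to zero. ∎

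Case 3 is the estimator of Marceca et al. (2026). In their smoother spectral classes they take $L$ to be a positive power of $l$, at most of order $l^{1/3}$, and $K-J$ of order $L\ln^4l$. On their admissible regions, their Theorem 1.4 shows that only $O(L\ln^3l)$ eigenvalues lie in $(l^{-k},1-l^{-k})$, for each fixed $k\ge2$. Since $\sum\lambda_\alpha=K$, it follows that $1-\lambda_J\le l^{-k}$ for large $l$. Theorem 3 thus applies to this calibration whenever (16) holds and $\sup_pC_p/C_l$ grows at most polynomially.

## 8 DATA CONFINED TO THE REGION

### 8.1 Minimum variance

**Theorem 4.** *Let $\hat S_l$ be a spacelimited estimate satisfying the hypotheses of Theorem 2, and suppose also that $C_p\ge C_l/\Lambda$ for all $p$. Let $\tilde S$ be any statistic of the data on $R$, quadratic or not, that has the same mean as $\hat S_l$ for every signal spectrum. Then*

$$\operatorname{var}\tilde S\ge[1-O(\delta)]\operatorname{var}\hat S_l,\tag{34}$$

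*with a constant depending only on $\Lambda$.*

Normalize $C_l=1$. Let $\Pi$ be the orthogonal projector onto $aL^2(R)$, and put $F=\Pi Y\Pi$. For $t\ge0$, raise the signal spectrum so that $C$ becomes $C(I+tY)$. Then $d=a\xi_t$, where $\xi_t$ has covariance $I+tY$.

Observing $d$ on $R$ is equivalent to observing $\Pi\xi_t$, whose covariance is $\Pi+tF$. The chi-squared divergence of this law from the one at $t=0$ is

$$\det(I-t^2F^2)^{-1/2}-1=\tfrac12t^2\|F\|^2+O(t^4).$$

Since $X=\Pi X\Pi$, the mean of $\hat S_l$ increases by $t\operatorname{tr}(XF)/K_0$. The variance of $\tilde S$ is at least the squared increase divided by the divergence (Chapman & Robbins 1951). Letting $t\to0$ gives

$$\frac{\operatorname{var}\tilde S}{\operatorname{var}\hat S_l}\ge\frac{[\operatorname{tr}(XF)]^2}{\|X\|^2\|F\|^2}\ge1-\frac{\|X-F\|^2}{\|X\|^2}.$$

By (26), $X-F=\Pi(X-Y)\Pi\simeq-\Pi b'Y\Pi$. Now $b'Y=a^{-1}b'aY-a^{-1}EY$, and $\Pi a^{-1}b'=0$. Hence $X\simeq F$, by (24). We may assume that $\delta$ is small, since (34) is otherwise vacuous. Then $\|X\|^2\asymp\|bY\|^2\asymp AL^2\mu$, so $F\ne0$ and the last fraction is $O(\delta)$. ∎

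The same argument explains the negative sign in (2). For a white spectrum $\Pi=b$ and $\|F\|^2\le\rho\operatorname{tr}Y^2$. Any unbiased estimate of $\sum_pM_{lp}S_p$ from data on $R$ therefore has variance at least $\rho^{-1}\operatorname{var}\hat S_l^\Omega$. The estimate $\hat S_l^{\rm MT}$ can fall below this value only because it draws on data outside $R$.

### 8.2 Sliding tapers

Region-independent coupling and the area law can both be retained without outside data, by sliding a taper as Welch (1967) did for time series. Let $\psi$ be smooth, axisymmetric, of unit norm and supported in a small cap. Let $R_0$ be a set of centres, of area $A_0>0$, for which $\psi_{\mathbf r}$ is supported in $R$. Such a choice is possible whenever $R$ has an interior point. Define $\hat S_l^\psi$ by (12) with $Z=\int_{R_0}\Phi(\psi_{\mathbf r}\otimes\psi_{\mathbf r})\,d\Omega$.

Its coupling matrix is independent of $R_0$, and (19) bounds its variance:

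$$M_{lp}^\psi=(2p+1)\sum_q\tau_{lpq}\|\Pi_q\psi\|^2,\qquad\operatorname{var}\hat S_l^\psi\le\frac{8\pi}{A_0}\sum_p\frac{(M_{lp}^\psi C_p)^2}{2p+1}.\tag{35}$$

Marceca et al. (2026) consider noise-free data and, for $0<\beta\le\frac12$, the class of spectra with

$$0\le S_p\le S_*,\qquad|S_{p+1}-S_p|\le S_*(p+1)^{-\beta}.\tag{36}$$

Their Theorem 1.2 shows that the minimax mean squared error for $S_l$ is at least of order $l^{-2\beta}$ on compact domains of diameter less than $\pi$. It gives an upper bound of order $l^{-2\beta}\ln^{10}l$ on admissible domains. They conjecture that $l^{-2\beta}$ is the exact order for admissible domains of diameter less than $\pi$.

**Theorem 5.** *Let $R$ have an interior point and let the data be noise-free. For $0<\beta\le\frac12$, $l\ge1$ and every spectrum satisfying (36),*

$$\big\langle(\hat S_l^\psi-S_l)^2\big\rangle\le S_*^2\Big[\frac{4\|\nabla\psi\|^2}{l^{2\beta}}+\frac{8\pi}{A_0}\Big(\frac1l+\frac{4\|\nabla\psi\|^2}{l^2}\Big)\Big].\tag{37}$$

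The right side is of order $l^{-2\beta}$. Admissible domains have interior points, so the conjecture holds.

For the proof, note that the $M_{lp}^\psi$ sum to one over $p$, and that the triangle condition gives

$$\sum_pM_{lp}^\psi(p-l)^2\le\sum_qq^2\|\Pi_q\psi\|^2\le\|\nabla\psi\|^2.$$

For all $p$ we have $|S_p-S_l|\le2S_*|p-l|\,l^{-\beta}$. This follows by summing increments if $p\ge l/2$, and from $|S_p-S_l|\le S_*$ otherwise. The squared bias is therefore at most the first term in (37). The degrees $p<l/2$ carry total weight at most $4\|\nabla\psi\|^2/l^2$, and the others have $2p+1\ge l$. Eq. (35) then gives the second term. ∎

## 9 OVERVIEW AND CONCLUSION

For the eigenvalue-weighted multitaper estimate, scaling the whole-sphere degrees of freedom by $A/4\pi$ never understates a covariance, a cumulant or a Chernoff bound. The effective exponent of $4\pi/A$ in its variance, relative to the whole-sphere multitaper variance, is thus at most one. For a fixed region with $A<4\pi$ it tends to one in the limit (16). The fit (1) must then be replaced by

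$$(\sigma_\infty^2)^{\rm MT}\sim\frac{32}{3\pi^2}\,\frac{4\pi/A}{2L+1}.$$

For finite perimeter and moderately colored spectra, the departure from the area law is given by (22). It is governed by the single number $\sum\lambda_\alpha(1-c_\alpha)$, together with the normalization $K_0$. Both are known as soon as the tapers have been computed, and no 6-$j$ symbols are needed.

Three limitations remain. We have not evaluated the $O(\delta)$ term, which need not be negligible for $L\le20$, so we do not claim to reproduce the number 0.88. The spacelimited forms of Theorems 2 and 4 require $C_p\lesssim C_l$ at all degrees, and so do not apply uniformly to steeply red spectra. Finally, when the taper sum is cut at an eigenvalue tending to one, we have obtained only the leading term (32).
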